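# Minimax Optimal Hypothesis Testing in Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ source and $m\le n$ target observations are available, and we ask whether some member of a parametric family of transformations makes their distributions equal. Zhou et al. (2016) proposed a test based on the minimal maximum mean discrepancy (MMD) and bounded its power through the supremum of the kernel. We strengthen their theorem under the same assumptions. Our test has finite-sample level, needs no identifiability, and has a detection radius governed by the second moment operators of the transformed data. For densities of smoothness $\gamma$ on $\mathbb R^p$, it detects an $L^2$ mismatch of order
$$\Big(\frac1m+\sqrt{\frac{\log m}{nm}}\Big)^{2\gamma/(4\gamma+p)}.$$
We prove that this is the minimax rate, logarithm included, for every regular family that contains small planar rotations. Affine maps are the main example. The original test cannot improve on $m^{-\gamma/(2\gamma+p)}$ with any bounded kernel.

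## 1 Introduction

Measurements from two sites usually have to be recalibrated before they can be pooled. Domain adaptation methods supply such a recalibration, but they return one even when no adequate recalibration exists. Zhou, Ravi, Ithapu, Johnson, Wahba and Singh [1] turned its existence into a hypothesis to be tested. Their main result [1, Theorem 4.3] concerns a kernel bounded by $K$ and a Hölder family with $d$ parameters. For equal sample sizes, it guarantees power once the squared minimal MMD is of order $Kd\log n/n$.

The most costly part of this bound is the factor $K$. Seeing a fine mismatch requires a narrow kernel, and the supremum of a narrow kernel greatly overstates the fluctuations of the statistic.

**A Motivating Example.** Two laboratories measure twelve proteins, as in the data of [1], on $n$ subjects each. We want to know whether an affine recalibration reconciles the two joint distributions. Suppose the densities have two square-integrable derivatives. Whatever kernel it uses, the test of [1] misses some $L^2$ discrepancies of order $n^{-1/8}$. The test below detects all those of order $(\sqrt{\log n}/n)^{1/5}$, and no test does better.

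The paper has four **key contributions**. **a)** We give a permutation test with finite-sample level and a variance-sensitive power bound under the assumptions of [1] (Theorem 4.2). **b)** We derive its rate against smooth alternatives, for any smoothness and any ratio $n/m\ge1$ (Theorem 4.3). **c)** We prove a matching lower bound for all tests (Theorem 4.4). It shows that an unknown transformation has a logarithmic price, which disappears exactly when $n\gtrsim m\log m$. **d)** We show that the original test is polynomially slower for every kernel (Theorem 4.5).

## 2 Background

Let $x_s^1,\dots,x_s^n$ and $x_t^1,\dots,x_t^m$ be independent i.i.d. samples. They are transformed by $h(\cdot,\lambda)$ and $g(\cdot,\beta)$, where $\theta=(\lambda,\beta)\in\Omega_\lambda\times\Omega_\beta$. The setting is symmetric, so we take $n\ge m\ge2$.

Let $\mathcal K$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and $\mathcal K(y,y)\le K$. Put
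$$\phi_\lambda(x)=\mathcal K(h(x,\lambda),\cdot),\qquad \phi'_\beta(x)=\mathcal K(g(x,\beta),\cdot),\qquad \Delta_\theta=\mathbb E\phi_\lambda(x_s)-\mathbb E\phi'_\beta(x_t).$$
The population MMD [2] is $\mathcal M^*(\theta)=\|\Delta_\theta\|$, and its minimum over $\theta$ is denoted by $\mathcal M^*$. Replacing expectations by sample means gives $\mathcal M(\theta)$. The test of [1] rejects when
$$\min_\theta\mathcal M(\theta)>\sqrt{\frac{2K(m+n)\log\alpha^{-1}}{mn}}+2\sqrt{\frac Kn}+2\sqrt{\frac Km}.\tag{1}$$

### 2.1 Related Work

One line of work allows unknown parameters. Ni and Huo [3] prove concentration of kernel statistics uniformly over transformations, using Gaussian complexities and worst-case constants of the kernel. Chaining bounds for families of kernels, free of $\log n$, appear in [4, 5]. These bounds also scale with the supremum of the kernel. Key et al. [6] and Brück et al. [7] calibrate kernel tests with estimated parameters asymptotically, under regularity conditions on the estimator. Giacofci et al. [8] handle group actions by making the test invariant.

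A second line gives sharp results when there is no transformation to fit. Blanchard and Fermanian [9] express detection radii through Hilbert–Schmidt and operator norms. Permutation tests are analyzed in [10, 13]. MMD tests with shrinking bandwidth attain the $L^2$ rate $n^{-2\gamma/(4\gamma+p)}$ for comparable sample sizes [11, 12].

The closest minimax result with an unknown transformation that we know is due to Collier [14]. He tests whether two signals in Gaussian white noise agree up to a shift, and his upper and lower bounds differ by a logarithmic factor.

*Overview:* We obtain the precision of the second line in the general model of [1], and we determine the logarithmic factor. Several tools are borrowed. Maximizing a $p$-value over a nuisance parameter is classical [15, 16]. The reduction of permutations to random signs follows [10], and the bandwidth calculation follows [11, 12]. Random bump alternatives are due to Ingster [17]. Second moments are computed along the cycles of a permutation in work on correlation detection, such as [18].

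## 3 Model

We keep the hypotheses of [1].

**H₀**: for some $(\lambda,\beta)$, the variables $h(x_s,\lambda)$ and $g(x_t,\beta)$ have the same law.

**H_A**: their laws differ for every $(\lambda,\beta)$.

For fixed $\theta$, let $Z_1,\dots,Z_n$ be the vectors $\phi_\lambda(x_s^i)$, and let $Z_{n+1},\dots,Z_{n+m}$ be the vectors $\phi'_\beta(x_t^j)$. The unbiased estimate of $\mathcal M^*(\theta)^2$ is
$$U_\theta=\frac{\sum_{i\ne j\le n}\langle Z_i,Z_j\rangle}{n(n-1)}+\frac{\sum_{i\ne j>n}\langle Z_i,Z_j\rangle}{m(m-1)}-\frac{2\sum_{i\le n<j}\langle Z_i,Z_j\rangle}{nm},\tag{2}$$
where the first two sums run over ordered pairs within one sample. Write $\mathcal M_u(\theta)=\sqrt{\max(U_\theta,0)}$, and let $\hat\theta$ minimize $U_\theta$.

### 3.1 Permutation-calibrated minimal MMD test

Let $U_\theta^\pi$ be (2) computed after applying a uniformly random permutation $\pi$ to the $n+m$ vectors. Let $c_\theta$ be the smallest $c$ with $\Pr_\pi(U^\pi_\theta>c)\le\alpha$. We reject **H₀** when
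$$\min_\theta\,(U_\theta-c_\theta)>0.\tag{3}$$

**Relationship to existing approaches.** Compared with (1), the diagonal terms are removed and each candidate transformation has its own threshold. The test uses only the data, the kernel, the family and $\alpha$. As in the theory of [1], we assume that the minimization is carried out exactly.

## 4 Consistency

Let $\Omega_\lambda\subset\mathbb R^{d_\lambda}$ and $\Omega_\beta\subset\mathbb R^{d_\beta}$ be compact sets lying in balls of radii $R_\lambda$ and $R_\beta$. A fixed transformation corresponds to dimension zero. As in [1], assume that for all inputs and parameters,

**(A1)** $\ \|\phi_{\lambda_1}(x)-\phi_{\lambda_2}(x)\|\le L_h|\lambda_1-\lambda_2|^{r_h}$,

**(A2)** $\ \|\phi'_{\beta_1}(x)-\phi'_{\beta_2}(x)\|\le L_g|\beta_1-\beta_2|^{r_g}$.

The size of the source family is measured by
$$e_h(u)=d_\lambda\log\Big(1+2R_\lambda\big(uL_h/\sqrt K\big)^{1/r_h}\Big),\qquad D_h=e_h(1)+\frac{d_\lambda}{r_h},\qquad H_h=e_h(m^2).$$
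Define $e_g,D_g,H_g$ in the same way.

Let $v$ and $\sigma$ be any numbers such that
$$\mathbb E\,\mathcal K(Y,Y')^2\le v^2,\qquad \sup_{\|f\|_{\mathcal H}\le1}\mathbb Ef(Y)^2\le\sigma\tag{4}$$
whenever $Y,Y'$ are independent copies of some $h(x_s,\lambda)$ or of some $g(x_t,\beta)$. Thus $v$ bounds the Hilbert–Schmidt norm and $\sigma$ the operator norm of $\mathbb E[\mathcal K(Y,\cdot)\otimes\mathcal K(Y,\cdot)]$. This adds no assumption, because the smallest valid choices satisfy $\sigma\le v\le K$.

For $\alpha,\epsilon\in(0,1)$, set $\ell=2+\log\frac1{\alpha\epsilon}$ and $t=H_h+H_g+\ell+\log m$. Define $\rho=\min(\rho_0,\rho_1)$, where
$$\rho_0^2=K\Big(\frac{D_h+\ell}n+\frac{D_g+\ell}m\Big),\qquad 
\rho_1^2=v\Big(\frac{\sqrt{H_g+\ell}}m+\sqrt{\frac{H_h}{nm}}\Big)+\frac{\sigma t}m+\frac{Kt^2}{m^2}.\tag{5}$$
Proofs are given in the supplementary material.

### 4.1 Estimation Consistency

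**Theorem 4.1 (MMD Convergence).** *Assume (A1) and (A2). For an absolute constant $C$, with probability at least $1-\epsilon/2$,*
$$\sup_\theta|\mathcal M_u(\theta)-\mathcal M^*(\theta)|\le C\rho .$$
*On this event, $\mathcal M^*(\hat\theta)\le\mathcal M^*+2C\rho$.*

*Remarks:* The result holds under either hypothesis. Under **H₀** it sharpens [1, Theorem 4.1].

### 4.2 Power of the Hypothesis Test

The next theorem is our replacement for [1, Theorem 4.3].

**Theorem 4.2 (Hypothesis Testing).** *Assume (A1) and (A2). There is an absolute constant $C$ such that:*

*(a) Under* **H₀**, *the test (3) rejects with probability at most $\alpha$.*

*(b) With probability at least $1-\epsilon$, $\ \mathcal M^*-C\rho\le\mathcal M_u(\hat\theta)\le\mathcal M^*+C\rho$.*

*(c) If $\mathcal M^*\ge C\rho$, the test (3) rejects with probability at least $1-\epsilon$.*

*Remarks:* Take $n=m$ and $d=d_\lambda+d_\beta\ge1$. Fix the radii, the Hölder exponents, the ratios $L_h/\sqrt K$ and $L_g/\sqrt K$, and the error probabilities. The squared radius $Kd\log n/n$ of [1] then becomes
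$$\min\Big\{\frac{Kd}n,\ \ \frac{v\sqrt{d\log n}+\sigma d\log n}{n}+\frac{K(d\log n)^2}{n^2}\Big\}.$$
The first entry removes the logarithm. It comes from standard chaining, and we include it so that the guarantee is never worse in order than that of [1].

The second entry is the main improvement. There $K$ appears only at order $n^{-2}$, and $v$ multiplies only the square root of the entropy. For a normalized kernel of bandwidth $b$ and bounded densities on $\mathbb R^p$, we have $K\asymp b^{-p}$, whereas $v\lesssim b^{-p/2}$ and $\sigma\lesssim1$.

To compare tests that use different kernels, we now measure the mismatch in $L^2$. Fix $\gamma>0$ and write $\|f\|_{W^\gamma}^2=\int(1+|y|^2)^\gamma|\hat f(y)|^2dy$, with the unitary Fourier transform. Let $\mathcal F$ be the set of densities supported in the unit ball of $\mathbb R^p$ with $\|f\|_\infty+\|f\|_{W^\gamma}\le B$.

The source and target have densities $f_s,f_t\in\mathcal F$. The map $g$ is the identity, and $h$ takes values in $\mathbb R^p$. We call the family *regular* if the following hold.

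**(B1)** $|h(x,\lambda_1)-h(x,\lambda_2)|\le L|\lambda_1-\lambda_2|^{r}$ for $|x|\le1$, with $r>0$.

**(B2)** For some $B'\ge B$, all $f_s\in\mathcal F$ and all $\lambda$, the variable $h(x_s,\lambda)$ has a density $f_{s,\lambda}$ with $\|f_{s,\lambda}\|_\infty+\|f_{s,\lambda}\|_{W^\gamma}\le B'$.

By a change of variables, every compact set of invertible affine maps is regular. Define
$$\operatorname{dist}(f_s,f_t)=\inf_\lambda\|f_{s,\lambda}-f_t\|_2,\qquad \delta_{n,m}=\Big(\frac1m+\sqrt{\frac{\log m}{nm}}\Big)^{2\gamma/(4\gamma+p)}.$$
In Theorems 4.3–4.5, the positive constants $c,C,m_0$ may depend on $p,\gamma,B,\alpha,\epsilon$ and the family. They do not depend on $n$ or $m$.

**Theorem 4.3 (Smooth alternatives).** *Assume (B1), (B2) and $n\ge m\ge m_0$.*

*(a) With a Gaussian kernel of bandwidth $\delta_{n,m}^{1/\gamma}$, the level-$\alpha$ test (3) has power at least $1-\epsilon$ whenever $\operatorname{dist}(f_s,f_t)\ge C\delta_{n,m}$.*

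*(b) There is a level-$\alpha$ test that does not use $\gamma$, $B$ or $B'$ and has power at least $1-\epsilon$ whenever*
$$\operatorname{dist}(f_s,f_t)\ge C\Big(\frac{\sqrt{\log\log m}}m+\sqrt{\frac{\log m}{nm}}\Big)^{2\gamma/(4\gamma+p)}.$$

*Remarks:* The two rates agree when $n\lesssim m\log m/\log\log m$. In particular, unknown smoothness costs nothing for comparable sample sizes.

### 4.3 Minimax Lower Bounds

The lower bounds need one more condition.

**(B3)** $p\ge2$, and for some $\varphi_0\in(0,2\pi]$ the family contains the rotations of the first two coordinates by all angles in $[0,\varphi_0]$.

Conditions (B1)–(B3) hold for the rotation group. They also hold for every compact neighborhood of the identity in the group of invertible affine maps. Below, $B_0$ is a constant depending only on $p$ and $\gamma$.

**Theorem 4.4 (Optimality).** *Assume (B1)–(B3), $B\ge B_0$, $\alpha+\epsilon<1$ and $n\ge m\ge m_0$. Consider any test, possibly randomized, that has level $\alpha$ on the pairs in $\mathcal F^2$ satisfying* **H₀**. *Its power is less than $1-\epsilon$ at some pair in $\mathcal F^2$ with $\operatorname{dist}(f_s,f_t)\ge c\,\delta_{n,m}$.*

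*Remarks:* Hence $\delta_{n,m}$ is the minimax separation rate. For $n\asymp m$ it is $(\sqrt{\log n}/n)^{2\gamma/(4\gamma+p)}$, so a single unknown angle already makes the problem harder than ordinary two-sample testing. The rate is $m^{-2\gamma/(4\gamma+p)}$ exactly when $n\gtrsim m\log m$. It also follows that neither of the two terms multiplying $v$ in (5) can be deleted.

**Theorem 4.5 (The original test).** *For every bounded kernel, the test (1) has power at most $1/2$ whenever $\mathcal M^*\le\sqrt{K/m}$. Moreover, under the assumptions of Theorem 4.4, its power is at most $1/2$ at some pair in $\mathcal F^2$ with*
$$\operatorname{dist}(f_s,f_t)\ge c\,m^{-\gamma/(2\gamma+p)}.$$
*The kernel may depend on $n$ and $m$, and the constants do not depend on the kernel.*

*Remarks:* The gap between the two tests therefore cannot be closed by a better analysis of (1) or by a better kernel.

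## 5 Conclusions

Calibrating each candidate transformation separately gives a valid test whose power reflects the variability of the transformed data. For regular families containing rotations, this yields the exact minimax rate against smooth alternatives. We have not computed the constants in the power bounds, and we do not claim that the last two terms of $\rho_1^2$ are optimal. Our lower bound does not cover families without rotations, such as pure translations. Solving the nonconvex problem (3) efficiently is a separate question.

---

# Supplementary Material

## A Preparatory Results

Until the proof of Theorem 4.3, $C$ and $\lesssim$ involve only absolute constants. For a real random variable, $\|X\|_{L^k}=(\mathbb E|X|^k)^{1/k}$. The $\omega_i$ are independent uniform signs. Besides the scalar inequalities of Bernstein and Hoeffding, we use four known results.

**Means in a Hilbert space** (a consequence of McDiarmid's inequality). If $Y_1,\dots,Y_n$ are i.i.d. with $\|Y_i\|\le\eta$, then with probability at least $1-e^{-u}$,
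$$\|\bar Y-\mathbb EY_1\|\le\eta(1+\sqrt{2u})/\sqrt n.\tag{6}$$

**Degenerate U-statistics** [19, Theorem 3.3 and Corollary 3.4]. Let $(X_i)_{i\le n}$ and $(Y_j)_{j\le m}$ be independent i.i.d. samples with $n\ge m$. Let $k$ be bounded, with $\mathbb Ek(X,y)=\mathbb Ek(x,Y)=0$ for all $x,y$. Let $\|k\|_{2\to2}$ be its norm as an integral operator between the two $L^2$ spaces. Let $k_*^2$ bound $\mathbb Ek(X,y)^2$ and $\mathbb Ek(x,Y)^2$ for all $x,y$. Then, with probability at least $1-Ce^{-u}$,
$$\Big|\sum_{i,j}k(X_i,Y_j)\Big|\lesssim\sqrt{u\,nm\,\mathbb Ek^2}+u\sqrt{nm}\,\|k\|_{2\to2}+u^{3/2}\sqrt n\,k_*+u^2\|k\|_\infty.\tag{7}$$
For symmetric $k$, the same bound with $m=n$ holds for $\sum_{i\ne j}k(X_i,X_j)$.

**Hanson–Wright inequality** [20], in moment form. For a matrix $\Gamma$ with zero diagonal and $u\ge2$,
$$\Big\|\sum_{i,j}\omega_i\omega_j\Gamma_{ij}\Big\|_{L^u}\lesssim\sqrt u\,\|\Gamma\|_{\rm HS}+u\|\Gamma\|_{\rm op}.\tag{8}$$

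**Matrix Rademacher series** [21, Theorem 4.1], in moment form. For symmetric $D\times D$ matrices $A_i$ and $u\ge2$,
$$\Big\|\,\big\|\textstyle\sum_i\omega_iA_i\big\|_{\rm op}\Big\|_{L^u}\lesssim\sqrt{u+\log D}\ \big\|\sum_iA_i^2\big\|_{\rm op}^{1/2}.\tag{9}$$

By (A1) and the volume bound for covering numbers, $\Omega_\lambda$ has a subset of size at most $\exp e_h(u)$ whose feature maps approximate every $\phi_\lambda$ within $\sqrt K/u$, uniformly in $x$. We call it a net of resolution $u$. The same holds for $\Omega_\beta$. Define
$$\xi_\lambda=\frac1n\sum_i\phi_\lambda(x_s^i)-\mathbb E\phi_\lambda(x_s),\qquad \zeta_\beta=\frac1m\sum_j\phi'_\beta(x_t^j)-\mathbb E\phi'_\beta(x_t).$$

**Lemma A.1.** *For $u\ge1$, with probability at least $1-2e^{-u}$, $\ \sup_\lambda\|\xi_\lambda\|\lesssim\sqrt{K(D_h+u)/n}$. The analogous bound holds for $\zeta_\beta$.*

*Proof.* Let $\lambda_j$ approximate $\lambda$ in a net of resolution $2^j$. Then
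$$\xi_\lambda=\xi_{\lambda_0}+\sum_{j\ge1}(\xi_{\lambda_j}-\xi_{\lambda_{j-1}}).$$
Since $e_h(2^j)\le(j+1)D_h$, there are at most $e^{2(j+1)D_h}$ possible terms at level $j\ge0$. Each is a centered mean of vectors of norm at most $3\cdot2^{-j}\sqrt K$.

Apply (6) to each of them, with $(j+1)(2D_h+u)$ in place of $u$. The total failure probability is at most $\sum_je^{-(j+1)u}\le2e^{-u}$. The resulting bounds sum to the claim because $\sum_j2^{-j}\sqrt{j+1}<\infty$. ∎

For a finite index set $I$, put
$$F(I)=\Big(\sum_{i\ne j\in I}\langle Z_i,Z_j\rangle^2\Big)^{1/2},\qquad G(I)=\Big\|\sum_{i\in I}Z_i\otimes Z_i\Big\|_{\rm op}.$$

**Lemma A.2.** *Fix $\theta$ and a set $I$ of $2m$ indices. For $u\ge\max(2,\log m)$,*
$$\|F(I)\|_{L^u}\lesssim mv+uK,\qquad\|G(I)\|_{L^u}\lesssim m\sigma+uK.$$

*Proof.* For any index set $I'$, $G(I')$ is the operator norm of the Gram matrix, so $G(I')\le K+F(I')$. For $i\notin I'$ it follows that
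$$F(I'\cup\{i\})^2=F(I')^2+2\sum_{j\in I'}\langle Z_i,Z_j\rangle^2\le F(I')^2+2K\big(K+F(I')\big)\le\big(F(I')+\sqrt2K\big)^2.$$
Write $F=F(I)$ and $F_{ij}=F(I\setminus\{i,j\})$. Then $F_{ij}\le F\le F_{ij}+3K$, and $F_{ij}$ is independent of $(Z_i,Z_j)$. Hence
$$\mathbb EF^u=\sum_{i\ne j}\mathbb E\big[\langle Z_i,Z_j\rangle^2F^{u-2}\big]\le\sum_{i\ne j}\mathbb E\langle Z_i,Z_j\rangle^2\ \mathbb E(F_{ij}+3K)^{u-2}\le\mathbb EF^2\,\big(\|F\|_{L^u}+3K\big)^{u-2}.$$
So either $\|F\|_{L^u}\le3uK$, or $\|F\|_{L^u}^2\le(1+1/u)^{u-2}\,\mathbb EF^2\le e\,\mathbb EF^2$. For $i\ne j$, (4) gives
$$\mathbb E\langle Z_i,Z_j\rangle^2=\langle\mathbb EZ_i\otimes Z_i,\ \mathbb EZ_j\otimes Z_j\rangle_{\rm HS}\le v^2.$$
Thus $\mathbb EF^2\le4m^2v^2$, which proves the first bound.

The second bound is Rudelson's argument [22]. Given the $Z_i$, the operators $A_i=Z_i\otimes Z_i$ act on a space of dimension at most $2m$, and $\|\sum A_i^2\|_{\rm op}\le KG(I)$. Symmetrization and (9) give
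$$\|G(I)\|_{L^u}\le2m\sigma+C\sqrt{uK\|G(I)\|_{L^u}}.$$
Solving this quadratic inequality completes the proof. ∎

Let $\mathcal N=\mathcal N_h\times\mathcal N_g$ be a product of nets of resolution $m^2$. Then $|\mathcal N_h|\le e^{H_h}$ and $|\mathcal N_g|\le e^{H_g}$.

Replacing $\theta$ by its approximation $\theta'\in\mathcal N$ changes each inner product in (2) by at most $2K/m^2$. The absolute values of the weights in (2) sum to $4$. The same is true after any permutation, so
$$|U_\theta-U_{\theta'}|,\quad|c_\theta-c_{\theta'}|,\quad\big|\|\Delta_\theta\|^2-\|\Delta_{\theta'}\|^2\big|\ \le\ 8K/m^2.\tag{10}$$
The same reasoning shows that $U_\theta$ and $c_\theta$ are continuous in $\theta$. The minimum in (3) is therefore attained and measurable.

**Lemma A.3 (Thresholds).** *With probability at least $1-\epsilon/2$, $\ \sup_\theta c_\theta\le C\rho^2$.*

*Proof.* Fix $\theta$ and condition on the data. Given $\pi$, draw distinct indices $a_1,\dots,a_m$ uniformly from the permuted source group. List the permuted target group in random order as $b_1,\dots,b_m$. Put
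$$W_i=Z_{a_i}-Z_{b_i},\qquad V=\frac1{m(m-1)}\sum_{i\ne j}\langle W_i,W_j\rangle.$$
Then $\mathbb E[V\mid\pi]=U_\theta^\pi$.

Without conditioning on $\pi$, the $2m$ indices form a uniformly random tuple of distinct indices. Exchanging $a_i$ and $b_i$ preserves its law. So $V$ has the same law as $\sum\omega_i\omega_j\Gamma_{ij}/(m(m-1))$, where $\Gamma$ is the Gram matrix of the $W_i$ with its diagonal set to zero.

Let $I$ be the set of the $2m$ indices. Expanding each entry of $\Gamma$ into four terms gives $\|\Gamma\|_{\rm HS}\le2F(I)$. Removing the diagonal of a positive semidefinite matrix does not increase its operator norm, so
$$\|\Gamma\|_{\rm op}\le\Big\|\sum_iW_i\otimes W_i\Big\|_{\rm op}\le2G(I).$$
Since $e^{-\ell}\le\alpha$, Markov's inequality, Jensen's inequality and (8) give
$$c_\theta\le\bar c_\theta:=e\big(\mathbb E_\pi|U_\theta^\pi|^\ell\big)^{1/\ell}\lesssim\frac{\sqrt\ell\,\big(\mathbb E_IF(I)^\ell\big)^{1/\ell}+\ell\,\big(\mathbb E_IG(I)^\ell\big)^{1/\ell}}{m^2}.\tag{11}$$
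Both $F(I)$ and $G(I)$ are at most $2mK$. Hence $c_\theta\le CK\ell/m\le C\rho_0^2$ for every $\theta$ and every sample.

For the bound by $\rho_1^2$, raise the order of the two moments on the right of (11) from $\ell$ to $t$, leaving the factors $\sqrt\ell$ and $\ell$ unchanged. Then take the $L^t$ norm over the data. The set $I$ is independent of the data, so Lemma A.2 applies conditionally on $I$ and gives
$$\|\bar c_\theta\|_{L^t}\lesssim\frac{v\sqrt\ell}m+\frac{\sigma\ell}m+\frac{K\ell t}{m^2}\le\rho_1^2.$$
We have $\Pr(\bar c_\theta>e\|\bar c_\theta\|_{L^t})\le e^{-t}$. A union bound over $\mathcal N$ therefore fails with probability at most $e^{-\ell}\le\epsilon/2$. Inequality (10) extends the bound to all $\theta$. ∎

## B Consistency

**Proof of Theorem 4.1.** Let $U^s_\lambda$ and $U^t_\beta$ be the first two terms of (2), computed from the centered vectors $Z_i-\mathbb EZ_i$. Expanding (2) gives
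$$U_\theta-\|\Delta_\theta\|^2=2\langle\Delta_\theta,\xi_\lambda-\zeta_\beta\rangle+U_\lambda^s+U_\beta^t-2\langle\xi_\lambda,\zeta_\beta\rangle.\tag{12}$$
We show that for each $k\in\{0,1\}$, with probability at least $1-\epsilon/2$,
$$\big|U_\theta-\|\Delta_\theta\|^2\big|\lesssim\rho_k\|\Delta_\theta\|+\rho_k^2\quad\text{for all }\theta.\tag{13}$$
Let $\ell'$ be a sufficiently large absolute multiple of $\ell$. The failure probabilities below total $Ce^{-\ell'}\le\epsilon/2$.

*The case $k=0$.* Lemma A.1 with $u=\ell'$ gives $\|\xi_\lambda\|+\|\zeta_\beta\|\lesssim\rho_0$ for all $\theta$. Also,
$$U^s_\lambda=\frac{n}{n-1}\|\xi_\lambda\|^2-\frac1{n(n-1)}\sum_{i\le n}\|Z_i-\mathbb EZ_i\|^2.$$
Hence $|U_\lambda^s|\lesssim\|\xi_\lambda\|^2+K/n\lesssim\rho_0^2$, and likewise for $U_\beta^t$. Cauchy–Schwarz in (12) gives (13).

*The case $k=1$.* Let $X,Y$ be independent centered feature vectors, each from either sample. Their norms are at most $2\sqrt K$. Their covariance operators are dominated by the second moment operators, so they have Hilbert–Schmidt norm at most $v$ and operator norm at most $\sigma$. In particular, $\|\mathbb E[f(X)X]\|^2\le\sigma\,\mathbb Ef(X)^2$ for every real $f$.

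The inner product $\langle X,Y\rangle$ is therefore a degenerate kernel with second moment at most $v^2$, operator norm at most $\sigma$, $k_*^2\le4K\sigma$, and supremum at most $4K$. Divide (7) by $nm$ and use
$$\frac{u^{3/2}\sqrt{K\sigma}}{m\sqrt n}\le\frac{\sigma u}m+\frac{Ku^2}{nm}.$$
For fixed $\theta$, each of the following then holds with probability at least $1-Ce^{-u}$:
$$|\langle\xi_\lambda,\zeta_\beta\rangle|\lesssim v\sqrt{\frac u{nm}}+\frac{\sigma u}m+\frac{Ku^2}{nm},$$
$$|U^s_\lambda|\lesssim\frac{v\sqrt u+\sigma u}n+\frac{Ku^2}{n^2},\qquad|U^t_\beta|\lesssim\frac{v\sqrt u+\sigma u}m+\frac{Ku^2}{m^2}.$$
Apply the first over $\mathcal N$ with $u=H_h+H_g+\ell'$. Apply the second over $\mathcal N_h$ with $u=H_h+\ell'$, and the third over $\mathcal N_g$ with $u=H_g+\ell'$. Since $n\ge m$, all three right sides are $\lesssim\rho_1^2$.

The variable $\langle\Delta_\theta,Z_i-\mathbb EZ_i\rangle$ has variance at most $\sigma\|\Delta_\theta\|^2$ and is bounded by $2\sqrt K\|\Delta_\theta\|$. Bernstein's inequality with $u=H_h+H_g+\ell'$ gives, simultaneously on $\mathcal N$,
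$$|\langle\Delta_\theta,\xi_\lambda-\zeta_\beta\rangle|\lesssim\|\Delta_\theta\|\Big(\sqrt{\frac{\sigma t}m}+\frac{\sqrt K\,t}m\Big)\lesssim\rho_1\|\Delta_\theta\|.$$
This proves (13) on $\mathcal N$. Since $K/m^2\le\rho_1^2$, inequality (10) extends it to all $\theta$.

*Conclusion.* Use (13) for the index $k$ with $\rho_k=\rho$. For $x\ge0$ and real $U$,
$$\big|\sqrt{\max(U,0)}-x\big|\le\min\big\{|U-x^2|/x,\ |U-x^2|^{1/2}\big\}.$$
Take $x=\|\Delta_\theta\|$, using the first bound if $x\ge\rho$ and the second otherwise. This gives the uniform estimate. The last assertion follows because $\hat\theta$ minimizes $\mathcal M_u$. ∎

**Proof of Theorem 4.2.** (a) Let $\theta_0$ make the two laws equal. At $\theta_0$ the vectors $Z_1,\dots,Z_{n+m}$ are i.i.d., and $c_{\theta_0}$ is a symmetric function of them. Therefore
$$\Pr(U_{\theta_0}>c_{\theta_0})=\Pr(U^\pi_{\theta_0}>c_{\theta_0})\le\alpha.$$
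Rejection implies $U_{\theta_0}>c_{\theta_0}$.

(b) Take minima over $\theta$ in Theorem 4.1.

(c) With probability at least $1-\epsilon$, Theorem 4.1 and Lemma A.3 give $\mathcal M_u(\theta)\ge\mathcal M^*-C_1\rho$ and $c_\theta\le C_2\rho^2$ for all $\theta$. If $\mathcal M^*>(C_1+\sqrt{C_2})\rho$, then $U_\theta>c_\theta$ for all $\theta$. ∎

From now on, constants may depend on the quantities listed before Theorem 4.3.

**Proof of Theorem 4.3.** Let $\mathcal K(y,y')=Ke^{-|y-y'|^2/(2b^2)}$ with $K=(2\pi b^2)^{-p/2}$. To cover both parts, allow any $\ell\lesssim\log m$, and set
$$\tau=\frac{\sqrt\ell}m+\sqrt{\frac{\log m}{nm}},\qquad b\asymp\tau^{2/(4\gamma+p)}.$$

*Entropy.* We have $\|\mathcal K(y,\cdot)-\mathcal K(y',\cdot)\|\le\sqrt K|y-y'|/b$. So (A1) holds with $L_h=\sqrt KL/b$ and $r_h=r$. Consequently $H_g=0$ and $H_h\le t\lesssim\log m$.

*Second moments.* All the relevant densities are bounded by $B'$, and the kernel integrates to one. Thus $\mathbb E\mathcal K(Y,Y')^2\le KB'$. Moreover,
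$$\|f\|_{\mathcal H}^2=\int e^{b^2|y|^2/2}|\hat f(y)|^2dy\ge\|f\|_2^2,$$
so $\mathbb Ef(Y)^2\le B'\|f\|_{\mathcal H}^2$. We may take $v=\sqrt{KB'}$ and $\sigma=B'$, which gives
$$\rho_1^2\lesssim b^{-p/2}\tau+\frac{\log m}m+\frac{b^{-p}\log^2m}{m^2}\lesssim b^{-p/2}\tau\asymp b^{2\gamma}.$$
For the second inequality, note that $1/m\le\tau\lesssim\sqrt{\log m}/m$. Since $0<p/(4\gamma+p)<1$, this implies $\log m\lesssim b^{-p/2}\lesssim m/\log^2m$.

*Signal.* For $f=f_{s,\lambda}-f_t$, restricting the integral to $|y|\le1/b$ gives
$$\mathcal M^*(\theta)^2=\int e^{-b^2|y|^2/2}|\hat f(y)|^2dy\ge e^{-1/2}\big(\|f\|_2^2-4B'^2b^{2\gamma}\big).$$
So Theorem 4.2(c) applies once $\operatorname{dist}(f_s,f_t)\ge Cb^\gamma$. With $\ell$ constant, this proves (a).

For (b), run (3) with the bandwidths $2^{-j}$, $0\le j\le\lceil2\log_2m\rceil$. Divide $\alpha$ equally among them, and reject if any of the tests rejects. The level is at most $\alpha$, and now $\ell\asymp\log\log m$. Since $m^{-2}\le\tau^{2/(4\gamma+p)}\le1$ for large $m$, one of these bandwidths has the required order. ∎

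## C Minimax Lower Bounds

We use a construction in which rotations permute a collection of bumps.

Fix a smooth radial density $f_0$, supported in the unit ball and equal to a constant $c_0>0$ on $|x|\le3/4$. Fix a smooth radial function $\psi\not\equiv0$, supported in $|x|<1/2$, with $|\psi|\le1$ and $\int\psi=0$.

Let $J$ be a large integer, and let $R$ rotate the first two coordinates by $2\pi/J$. Take all points $z\in J^{-1}\mathbb Z^p$ with first coordinate at least $1/4$, second coordinate zero and $|z|\le1/2$, together with their images under powers of $R$. This gives $N\asymp J^p$ centers $z_i$.

The centers are at least $1/J$ apart. For different orbits this follows from the lattice spacing. Within one orbit it follows from $\frac12\sin(\pi/J)\ge1/J$. The rotation $R$ permutes the centers in cycles of length $J$, and we write $R^ki$ for the index of $R^kz_i$.

For $\omega\in\{\pm1\}^N$, define
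$$\psi_i(x)=\psi(J(x-z_i)),\qquad a=J^{-\gamma},\qquad f_\omega=f_0\Big(1+a\sum_i\omega_i\psi_i\Big).$$
The bumps have disjoint supports, on which $f_0=c_0$. So $f_\omega$ is a density. The number $w=\int f_0\psi_i^2$ does not depend on $i$, and
$$c/N\le w\le\int f_0|\psi_i|\le1/N.\tag{14}$$

Disjointness gives $\|\sum\omega_i\psi_i\|_{W^k}\lesssim J^k$ for $k=0$ and $k=\lceil\gamma\rceil$. Hölder's inequality in the Fourier domain extends this to $k=\gamma$. Hence $f_0$ and all the $f_\omega$ belong to $\mathcal F$ when $B\ge B_0(p,\gamma)$.

Finally, $f_0$ and $\psi$ are radial, so $R^k$ carries $f_\omega$ to $f_{\omega'}$ with $\omega'_i=\omega_{R^{-k}i}$.

**Lemma C.1 (Separation).** *There is $c>0$ such that, for uniformly random $\omega$, $\ \Pr\big(\operatorname{dist}(f_s,f_\omega)\ge ca\big)\to1$ as $J\to\infty$, uniformly over $f_s\in\mathcal F$.*

*Proof.* Put $y_i(\lambda)=(aw)^{-1}\mathbb E\psi_i(h(x_s,\lambda))$. We have $\int\psi_if_\omega=aw\,\omega_i$ and $\|\psi_i\|_2^2=w/c_0$. Bessel's inequality gives
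$$\|f_{s,\lambda}-f_\omega\|_2^2\ge c_0a^2w\sum_i(y_i(\lambda)-\omega_i)^2.$$
By (B1), $|y_i(\lambda)-y_i(\lambda')|\le CJ^{1+\gamma+p}|\lambda-\lambda'|^r$. So there is a set of at most $J^C$ parameters such that every $\lambda$ has a representative $\lambda'$ in it with $\max_i|y_i(\lambda)-y_i(\lambda')|\le1/2$.

For each representative, Hoeffding's inequality shows that at least $N/4$ indices satisfy $\omega_iy_i(\lambda')\le0$, except with probability $e^{-N/8}$. At these indices, $|y_i(\lambda)-\omega_i|\ge1/2$. Thus, with probability at least $1-J^Ce^{-N/8}$, the squared distance is at least $c_0a^2wN/16$ for every $\lambda$. Now use (14). ∎

**Proof of Theorem 4.4.** We treat the two terms of $\delta_{n,m}$ separately. For $\tau=1/m$ and for $\tau=\sqrt{\log m/(nm)}$, take
$$J=\lceil A\tau^{-2/(4\gamma+p)}\rceil,$$
where $A\ge1$ is a large constant. In both cases,
$$a\asymp\tau^{2\gamma/(4\gamma+p)},\qquad \frac{a^4}N\le CA^{-(4\gamma+p)}\tau^2,\qquad\log J\ge\frac{\log m}{4\gamma+p},\tag{15}$$
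with $C$ independent of $A$. It suffices to show in each case that a level-$\alpha$ test cannot have power $1-\epsilon$ at all pairs with $\operatorname{dist}\ge ca$. Suppose that such a test exists. All limits below are as $m\to\infty$, uniformly in $n\ge m$.

*The term $\tau=1/m$.* This is Ingster's argument. The pair $(f_0,f_0)$ satisfies **H₀**. By Lemma C.1, the test rejects with probability at least $1-\epsilon-o(1)$ under the mixture of the pairs $(f_0,f_\omega)$. The chi-square divergence of this mixture from the null satisfies
$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+a^2w\sum_i\omega_i\omega_i'\Big)^m\le\cosh(ma^2w)^N\le\exp\Big(\frac{m^2a^4}{2N}\Big).$$
By (15), a large $A$ makes the total variation distance less than $(1-\alpha-\epsilon)/2$. This is a contradiction for large $m$.

*The term $\tau=\sqrt{\log m/(nm)}$.* Here both hypotheses are mixtures.

**Step 1: Poisson sampling.** Observe independent Poisson processes with intensities $2nf_s$ and $2mf_t$. Run the test on $n$ and $m$ points chosen in random order, and accept if there are too few points. This changes every rejection probability by $o(1)$, uniformly.

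Let $\mathbb Q$ be the law of the data when $(f_s,f_t)=(f_\omega,f_{\omega'})$, with $\omega,\omega'$ independent and uniform. Lemma C.1, applied conditionally on $\omega$, shows that the test rejects with $\mathbb Q$-probability at least $1-\epsilon-o(1)$.

Let $\mathbb P_k$ be the law when $\omega$ is uniform and $\omega'_i=\omega_{R^{-k}i}$. Put $J'=\lceil\varphi_0J/(2\pi)\rceil$ and $\mathbb P=J'^{-1}\sum_{k=0}^{J'-1}\mathbb P_k$. By (B3), $\mathbb P$ is a mixture of null laws, so the test rejects with $\mathbb P$-probability at most $\alpha$. We reach a contradiction by showing that $\chi^2(\mathbb P\,\|\,\mathbb Q)\to0$.

**Step 2: the likelihood ratio.** Let $\mathbb E_0$ refer to the intensities $2nf_0$ and $2mf_0$. Relative to this law, the source likelihood is $\prod_iL_i^{\omega_i}$, where
$$L_i^\pm=\prod_{x\text{ in the source sample}}(1\pm a\psi_i(x)).$$
Put $\bar L_i=(L_i^++L_i^-)/2$ and $S_i=(L_i^+-L_i^-)/(L_i^++L_i^-)$. Then $L_i^\pm=\bar L_i(1\pm S_i)$ and $|S_i|\le1$. Define $\bar L_i'$ and $T_i$ in the same way from the target sample.

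The law $\mathbb Q$ has density $\prod_i\bar L_i\bar L_i'$. Poisson processes are independent on disjoint sets, so all the $S_i$ and $T_i$ are independent under $\mathbb Q$. They have mean zero, because $\mathbb E_0L_i^+=\mathbb E_0L_i^-=1$. Averaging over each shared sign gives
$$\Lambda_k:=\frac{d\mathbb P_k}{d\mathbb Q}=\prod_i\big(1+S_{R^{-k}i}\,T_i\big).$$

The Poisson product formula gives
$$\mathbb E_0\sqrt{L_i^+L_i^-}=\exp\Big(2n\int f_0\big(\sqrt{1-a^2\psi_i^2}-1\big)\Big)\ge e^{-2na^2w}.$$
Therefore
$$\mathbb E_{\mathbb Q}S_i^2=\mathbb E_0\frac{(L_i^+-L_i^-)^2}{2(L_i^++L_i^-)}\le\mathbb E_0\Big(\sqrt{L_i^+}-\sqrt{L_i^-}\Big)^2\le4na^2w.$$
Similarly, $\mathbb E_{\mathbb Q}T_i^2\le4ma^2w$. These moments do not depend on $i$. Let $\kappa\le1$ be their product. By (14) and (15), for large $A$,
$$N\kappa\le\frac{16\,nm\,a^4}N\le\frac12\log J.\tag{16}$$

**Step 3: the second moment.** Integrating out the $T_i$ gives
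$$\mathbb E_{\mathbb Q}\Lambda_k\Lambda_{k'}=\mathbb E_{\mathbb Q}\prod_i\Big(1+(\mathbb E_{\mathbb Q}T_1^2)\,S_{R^{-k}i}\,S_{R^{-k'}i}\Big).$$
For $k=k'$, this equals $(1+\kappa)^N$, which is at most $\sqrt J$ by (16).

For $k\ne k'$, the permutation $R^{k-k'}$ has no fixed index, and the expectation factors over its cycles. Expand the product along a cycle of length $j\ge2$. Every nonempty proper subset of its $j$ factors contains some $S_i$ exactly once, and so contributes zero. The cycle therefore contributes $1+\kappa^j\le1+\kappa^2$. There are at most $N/2$ cycles, so
$$\mathbb E_{\mathbb Q}\Lambda_k\Lambda_{k'}\le e^{N\kappa^2/2}\le\exp\Big(\frac{\log^2J}{8N}\Big).$$

Averaging over $k$ and $k'$, and using $J'\asymp J$, we obtain
$$1+\chi^2(\mathbb P\,\|\,\mathbb Q)\le\frac{\sqrt J}{J'}+\exp\Big(\frac{\log^2J}{8N}\Big)\longrightarrow1.$$
This contradicts $\alpha<1-\epsilon$. The larger of the two values of $a$ is of order $\delta_{n,m}$, which proves the theorem. ∎

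**Proof of Theorem 4.5.** For each $\theta$,
$$\mathbb E\mathcal M(\theta)^2\le\mathcal M^*(\theta)^2+K\Big(\frac1n+\frac1m\Big).$$
The square of the threshold in (1) is at least $4K(1/n+1/m)$, and rejection requires $\mathcal M(\theta)$ to exceed this threshold. Apply Markov's inequality and take the infimum over $\theta$. The power is at most
$$\frac14+\frac{m(\mathcal M^*)^2}{4K},$$
which proves the first claim.

For the second claim, consider the pairs $(f_0,f_\omega)$ with $J=\lceil Am^{1/(2\gamma+p)}\rceil$. By (B3), some parameter $\theta_{\rm id}$ gives the identity transformation. Independence of the signs and (14) give, for large $A$,
$$\mathbb E_\omega\,\mathcal M^*(\theta_{\rm id})^2=a^2\sum_i\Big\|\int\mathcal K(x,\cdot)f_0(x)\psi_i(x)\,dx\Big\|^2\le\frac{Ka^2}N\le\frac K{2m}.$$
So $\mathcal M^*\le\sqrt{K/m}$ for at least half of the sign vectors. By Lemma C.1, for large $m$ one of these also satisfies $\operatorname{dist}(f_0,f_\omega)\ge ca\asymp m^{-\gamma/(2\gamma+p)}$. The first claim applies to that pair. ∎
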